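\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wg}{Wg}
\newcommand{\id}{\mathrm{id}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}_p}
\newcommand{\SNC}{\mathcal{S}_{NC}(p)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Random graph states and maximal flow\\[2pt] without Weingarten asymptotics}

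\vskip 0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A random graph state is built from maximally entangled pairs on the edges of a graph and independent Haar unitary matrices at its vertices. For a fixed graph and local dimensions growing in fixed ratios, Collins, Nechita and \.Zyczkowski expressed the leading term of each moment of a marginal through a maximal flow problem. We give a short proof of their theorem in its full generality. The average over one vertex solves a linear system indexed by permutations. When the vertex is partly traced out, rescaling the unknowns by an exponential of the length makes the matrix of this system tend to the identity. At the other vertices the unitary matrix cancels. This replaces both the asymptotics of the Weingarten function and the M\"obius inversion on non-crossing partitions. The only result used without proof, apart from standard facts about permutations, is the max-flow min-cut theorem.
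\end{abstract}

\section{Introduction}

Random pure states are a standard tool for describing the typical entanglement of a large quantum system. For two subsystems the natural model is a uniformly distributed unit vector, as in the work of Page \cite{Page}. For many subsystems one would like the model to record which of them interact. Collins, Nechita and \.Zyczkowski \cite{CNZ10} encoded this information in a graph, placing a maximally entangled pair on every edge and a Haar unitary matrix at every vertex.

Their main theorem concerns the marginal $\rho_S$ of such a state on a set $S$ of subsystems. Suppose that the graph, the set $S$ and an integer $p\geq1$ are fixed, and that all subsystems have dimension $N\to\infty$. Then
\begin{equation}\label{eq:intro}
\E\Tr\rho_S^p=N^{-X(p-1)}\bigl(\#B+o(1)\bigr),
\end{equation}
where $X$ is the maximal flow in an associated network and $B$ is a set of tuples of non-crossing partitions which increase along the flow. For dimensions $d_aN$ with fixed ratios $d_a$, the elements of $B$ are counted with explicit weights \cite[Theorems 5.4 and 5.5]{CNZ10}. The area law of \cite{CNZ13} is derived from this theorem.

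The proof in \cite{CNZ10}, the only one for this model known to us, starts from a graphical Weingarten expansion with two permutations per vertex. It inserts the asymptotics of the Weingarten function \cite{CS}, including its leading coefficient, and minimizes the exponent of $1/N$ in two stages. The minimizing terms carry signs. Some of them cancel, and the survivors are found by M\"obius inversion on the lattice of non-crossing partitions.

Shorter arguments are known for networks of independent Gaussian tensors, or of uniformly random unit vectors \cite{Hayden,Hastings,Cheng,FLN,HN}. There the expansion has one permutation per vertex and positive terms, so that only the flow problem remains. These results do not imply \eqref{eq:intro}. Indeed, Gaussian and Haar matrices give different answers already for a graph with one edge (Section \ref{sec:gauss}).

The purpose of this paper is to prove the Haar theorem at almost the cost of the Gaussian one. The extra step is Lemma \ref{lem:vertex}. Consider a vertex which keeps a space of dimension $s$ and traces out one of dimension $t$. The average over this vertex is a combination of permutation operators. Its coefficients live on very different scales, so it is not enough to know that the Gram matrix of these operators is close to the identity. We observe that, when $s$ and $t$ are both large, the Gram matrix stays close to the identity after conjugation by the weight $(s/t)^{|\beta|}$, where $|\beta|$ is the length of a permutation. This weight puts all the coefficients on one scale. A telescoping sum of lengths along the flow then treats the main term and the errors together. No Weingarten function, M\"obius function or second family of permutations enters the proof, and no leading terms cancel.

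Several ingredients come from earlier work. The network and the use of flow paths to bound the exponent are due to \cite{CNZ10}. The cancellation of the unitary matrix at a vertex which is entirely kept or entirely traced out is used in the examples of that paper and in \cite[Theorem 3.3]{CNZ13}. Weights with one permutation per Haar matrix were studied for random circuits by Zhou and Nahum \cite{ZN}, who obtain them by summing Weingarten functions. Near-orthogonality of permutation operators is developed by Harrow \cite{Harrow}, and conjugation by an exponential weight is the device of Combes and Thomas \cite{CT}. The length serves as a height function in Gaussian networks in \cite[Appendix A]{AFLR}. Finally, our argument shows that one maximal flow suffices to determine $B$; in the Gaussian setting this was proved by Hu and Nechita \cite{HN}.

Section \ref{sec:model} describes the model. Section \ref{sec:tools} contains the tools, including the average over one vertex. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:main}, where we also recover the exact moment formula of \cite{CNZ10}. Two applications are given in Section \ref{sec:app}, followed by some closing comments.

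\section{Graphs, random pure states and their marginals}\label{sec:model}

Let $\Gamma$ be a graph with $m$ edges, called \emph{bonds}, and vertices $1,\dots,k$, none of them isolated. Loops and multiple bonds are allowed. The $2m$ ends of bonds label the subsystems, and $C_i$ is the set of ends at the vertex $i$. The end $a$ carries the space $\mathcal H_a=\C^{d_aN}$. The numbers $d_a>0$ are fixed and agree at the two ends of each bond, and $N$ runs through values for which all $d_aN$ are integers. For a set $J$ of ends we write $\mathcal H_J=\bigotimes_{a\in J}\mathcal H_a$ and $d_J=\prod_{a\in J}d_a$.

The \emph{random graph state} is
\begin{equation}
\ket\Psi=(U_1\otimes\dots\otimes U_k)\ket\Phi,
\qquad
\ket\Phi=\bigotimes_{\text{bonds }\{a,b\}}\ket{\Phi^+_{ab}}.
\end{equation}
Here the $U_i$ are independent Haar unitary operators on the spaces $\mathcal H_{C_i}$, and $\ket{\Phi^+}=q^{-1/2}\sum_{j=1}^q e_j\otimes e_j$ on $\C^q\otimes\C^q$. Given a partition $\{S,T\}$ of the ends, we study the marginal $\rho_S=\Tr_T\ket\Psi\bra\Psi$.

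Put $S_i=S\cap C_i$ and $T_i=T\cap C_i$. For $i\neq j$, let $E_{ij}$ be the set of bonds between $i$ and $j$, and let $d_{E_{ij}}$ be the product of their parameters $d_a$, with one factor per bond. The dimensions that occur below are
\begin{equation}
s_i=d_{S_i}N^{|S_i|},\qquad t_i=d_{T_i}N^{|T_i|},\qquad q_{ij}=d_{E_{ij}}N^{|E_{ij}|}.
\end{equation}
As in \cite{CNZ10}, the vertex $i$ has \emph{type T} if $S_i=\emptyset$ and \emph{type S} if $T_i=\emptyset$. We call the remaining vertices \emph{mixed}.

\section{Algebraic and combinatorial tools for unitary averages}\label{sec:tools}

\subsection{Permutations and geodesics}

Fix $p\geq1$. For $\sigma$ in the symmetric group $\Sp$, let $\#\sigma$ be its number of cycles. Its \emph{length} $|\sigma|=p-\#\sigma$ is the least number of transpositions with product $\sigma$. Hence $|\sigma^{-1}\tau|$ is a distance on $\Sp$, and
\begin{equation}\label{eq:lip}
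\bigl|\,|\tau|-|\sigma|\,\bigr|\leq|\sigma^{-1}\tau|.
\end{equation}
We write $\sigma\leq\tau$ when $|\tau|-|\sigma|=|\sigma^{-1}\tau|$. The cycle $\gamma=(1\,2\,\cdots\,p)$ has the largest possible length, $p-1$. The elements of
\[
\SNC=\{\sigma\in\Sp:\ |\sigma|+|\sigma^{-1}\gamma|=p-1\}
\]
are called \emph{geodesic}. Taking the partition into cycles identifies $(\SNC,\leq)$ with the non-crossing partitions of $\{1,\dots,p\}$, ordered by refinement; see \cite{Biane} or \cite[Lecture 23]{NS}. We need this fact only to match our notation with that of \cite{CNZ10} and to count chains in an example.

\subsection{Permutation operators}

Let $P_\sigma$ be the unitary operator which permutes the factors of $\mathcal H^{\otimes p}$ according to $\sigma$. If $\mathcal H$ is a tensor product, then $P_\sigma$ is the tensor product of the corresponding operators for its factors. Write $\tr$ for the trace normalized by $\tr\I=1$. For $\mathcal H=\C^q$ and any operator $\rho$ on $\mathcal H$,
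\begin{equation}\label{eq:basic}
\Tr\rho^p=\Tr(P_\gamma\,\rho^{\otimes p}),\qquad
\bra{\Phi^+}^{\otimes p}(P_\sigma\otimes P_\tau)\ket{\Phi^+}^{\otimes p}
=\tr(P_\sigma^*P_\tau)=q^{-|\sigma^{-1}\tau|}.
\end{equation}
These identities follow by expanding in the standard basis, in which $P_\sigma$ is a permutation matrix fixing $q^{\#\sigma}$ basis vectors.

We shall also use the easy case of Schur--Weyl duality, and we include its classical proof.

\begin{lemma}\label{lem:SW}
Let $\dim\mathcal H\geq p$. If an operator $A$ on $\mathcal H^{\otimes p}$ commutes with $V^{\otimes p}$ for every unitary $V$, then $A=\sum_{\beta\in\Sp}a(\beta)P_\beta$ for unique numbers $a(\beta)$.
\end{lemma}

\begin{proof}
The holomorphic function $Y\mapsto[A,(e^Y)^{\otimes p}]$ vanishes on anti-Hermitian matrices, hence everywhere. By density, $A$ commutes with $M^{\otimes p}$ for every matrix $M$. Let $v=e_1\otimes\dots\otimes e_p$. Taking $M$ diagonal shows that $Av$ is a combination $\sum_\beta a(\beta)P_\beta v$ of the distinct basis vectors $P_\beta v$. Then $A-\sum_\beta a(\beta)P_\beta$ annihilates every $M^{\otimes p}v$, that is, every product vector.
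\end{proof}

\subsection{The average over one vertex}

Let $U$ be a Haar unitary operator on $\C^s\otimes\C^t$, where $st\geq p$, and put
\[
A_{s,t}=\E\bigl[(U^*)^{\otimes p}(P_\gamma\otimes\I)\,U^{\otimes p}\bigr].
\]
Here $P_\gamma$ acts on $(\C^s)^{\otimes p}$ and $\I$ on $(\C^t)^{\otimes p}$. By invariance of the Haar measure, Lemma \ref{lem:SW} applies to $A_{s,t}$. We write its coefficients in the form
\begin{equation}\label{eq:scale}
A_{s,t}=\sum_{\beta\in\Sp}a(\beta)P_\beta,\qquad
a(\beta)=s^{-(p-1-|\beta|)}\,t^{-|\beta|}\,x(\beta).
\end{equation}
With this normalization the unknown $x$ is nearly an indicator function.

\begin{lemma}\label{lem:vertex}
If $s=1$, then $x=\one_{\{\id\}}$. If $t=1$, then $x=\one_{\{\gamma\}}$. If $\mu=\min(s,t)\to\infty$, then
\[
x=\one_{\SNC}+O(1/\mu),
\]
with a constant depending only on $p$.
\end{lemma}

\begin{proof}
In the first two cases $P_\gamma\otimes\I$ commutes with $U^{\otimes p}$, so $A_{1,t}=\I$ and $A_{s,1}=P_\gamma$.

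In general, the operator $P_\sigma$ on $(\C^s\otimes\C^t)^{\otimes p}$ commutes with $U^{\otimes p}$. Therefore $\tr(P_\sigma^*A_{s,t})=\tr(P_\sigma^*(P_\gamma\otimes\I))$, which by \eqref{eq:basic} reads
\begin{equation}\label{eq:gram}
\sum_{\beta}(st)^{-|\sigma^{-1}\beta|}\,a(\beta)=s^{-|\sigma^{-1}\gamma|}\,t^{-|\sigma|}
\qquad(\sigma\in\Sp).
\end{equation}
Dividing by $s^{-(p-1-|\sigma|)}t^{-|\sigma|}$, we obtain the system $Kx=y$, where
\begin{equation}\label{eq:Ky}
K(\sigma,\beta)=(st)^{-|\sigma^{-1}\beta|}\,(s/t)^{|\beta|-|\sigma|},
\qquad
y(\sigma)=s^{\,p-1-|\sigma|-|\sigma^{-1}\gamma|}.
\end{equation}
We have $y(\sigma)=1$ for geodesic $\sigma$, and $0<y(\sigma)\leq1/s$ otherwise. The diagonal entries of $K$ equal $1$. For $\sigma\neq\beta$, inequality \eqref{eq:lip} gives
\[
0<K(\sigma,\beta)\leq\left(\frac{\max(s/t,\,t/s)}{st}\right)^{|\sigma^{-1}\beta|}
=\mu^{-2|\sigma^{-1}\beta|}\leq\mu^{-2}.
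\]
Thus $K=\I+O(\mu^{-2})$. Since $K$ has the fixed size $p!$, it is invertible for large $\mu$, and $x=K^{-1}y=y+O(\mu^{-2})$.
\end{proof}

\section{Main result: the moments of $\rho_S$ from a maximal flow}\label{sec:main}

\subsection{An exact expansion of the moments}

From now on $N$ is large enough that $s_it_i\geq p$ for all $i$. Let $a_i$ and $x_i$ be the functions in \eqref{eq:scale} for $(s,t)=(s_i,t_i)$. Call a tuple $\beta=(\beta_1,\dots,\beta_k)\in\Sp^k$ \emph{admissible} if all its entries are geodesic, with $\beta_i=\id$ at vertices of type T and $\beta_i=\gamma$ at vertices of type S. At a mixed vertex, $\min(s_i,t_i)$ is at least a positive constant times $N$. So Lemma \ref{lem:vertex} gives
\begin{equation}\label{eq:indicator}
\prod_{i=1}^k x_i(\beta_i)=\one_{\{\beta\text{ admissible}\}}+O(1/N)
\qquad\text{for every }\beta\in\Sp^k.
\end{equation}

\begin{proposition}\label{prop:exact}
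If $s_it_i\geq p$ for all $i$, then
\begin{equation}\label{eq:exact}
\E\Tr\rho_S^p=\sum_{\beta\in\Sp^k}N^{-L(\beta)}\,c(\beta)\prod_{i=1}^k x_i(\beta_i),
\end{equation}
where
\begin{align*}
L(\beta)&=\sum_i|S_i|\,(p-1-|\beta_i|)+\sum_i|T_i|\,|\beta_i|+\sum_{i<j}|E_{ij}|\,|\beta_i^{-1}\beta_j|,\\
c(\beta)&=\prod_i d_{S_i}^{-(p-1-|\beta_i|)}\,d_{T_i}^{-|\beta_i|}\ \prod_{i<j}d_{E_{ij}}^{-|\beta_i^{-1}\beta_j|}.
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, $\Tr\rho_S^p=\bra\Psi^{\otimes p}(P_\gamma\otimes\I)\ket\Psi^{\otimes p}$, with $P_\gamma$ acting on $\mathcal H_S^{\otimes p}$. The operator $P_\gamma\otimes\I$ factorizes over the vertices, and the $U_i$ are independent. Hence
\[
\E\Tr\rho_S^p=\bra\Phi^{\otimes p}\bigl(A_{s_1,t_1}\otimes\dots\otimes A_{s_k,t_k}\bigr)\ket\Phi^{\otimes p}.
\]
Expand each factor by \eqref{eq:scale}. The expectation of $P_{\beta_1}\otimes\dots\otimes P_{\beta_k}$ in the state $\ket\Phi^{\otimes p}$ factorizes over the bonds. Each bond is evaluated by \eqref{eq:basic}, and a loop contributes $1$. Therefore
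\begin{equation}\label{eq:exact-a}
\E\Tr\rho_S^p=\sum_{\beta\in\Sp^k}\ \prod_i a_i(\beta_i)\prod_{i<j}q_{ij}^{-|\beta_i^{-1}\beta_j|}.
\end{equation}
Collecting the powers of $N$ gives \eqref{eq:exact}.
\end{proof}

\subsection{The leading exponent as a flow problem}

The network of \cite{CNZ10} has as nodes the vertices $1,\dots,k$, a source $0$ and a sink $\infty$. Its edges have the capacities
\[
w_{0i}=|T_i|,\qquad w_{i\infty}=|S_i|,\qquad w_{ij}=|E_{ij}|.
\]
We treat the edges as undirected. The two opposite arcs between $i$ and $j$ in \cite{CNZ10} are thus one edge, whose capacity is used up by flow in either direction, as in the examples of that paper. This does not affect the value of a maximal flow.

A \emph{flow} $\F$ is a family of simple paths $\pi$ from $0$ to $\infty$, carrying amounts $f_\pi>0$, such that all the \emph{residual capacities}
\[
r_e=w_e-\sum_{\pi\ni e}f_\pi
\]
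are non-negative. Its value is $\sum_\pi f_\pi$. A \emph{cut} is a set $Z$ of nodes containing $0$ but not $\infty$. Its capacity is the total capacity of the edges with exactly one end in $Z$. The max-flow min-cut theorem \cite{FF} states that there is a flow of maximal value $X$, and that $X$ is the least capacity of a cut. In particular, $X$ is an integer.

We extend every tuple $\beta\in\Sp^k$ to the network by putting $\beta_0=\id$ and $\beta_\infty=\gamma$. The following sets are those of \cite[Section 5.2]{CNZ10}.

\begin{definition}
For a maximal flow $\F$, let $B_\F$ be the set of admissible tuples such that
\begin{enumerate}
\item[(a)] $\beta_u\leq\beta_v$ whenever a path of $\F$ steps from $u$ to $v$;
\item[(b)] $\beta_u=\beta_v$ whenever $r_{uv}>0$.
\end{enumerate}
Let $B$ be the union of the sets $B_\F$ over all maximal flows.
\end{definition}

\begin{lemma}\label{lem:flow}
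Every $\beta\in\Sp^k$ satisfies $L(\beta)\geq X(p-1)$. For every maximal flow $\F$,
\[
B_\F=\{\beta\text{ admissible}:\ L(\beta)=X(p-1)\},
\]
and this set is not empty. In particular, $B=B_\F$.
\end{lemma}

\begin{proof}
We have $L(\beta)=\sum_e w_e\ell_e$, where
\[
\ell_{0i}=|\beta_i|,\qquad \ell_{i\infty}=p-1-|\beta_i|,\qquad \ell_{ij}=|\beta_i^{-1}\beta_j|.
\]
On every edge, $\ell_{uv}\geq\bigl|\,|\beta_v|-|\beta_u|\,\bigr|$. This is an equality at the source and at the sink, and it is \eqref{eq:lip} elsewhere. Along a path from $0$ to $\infty$ the increments $|\beta_v|-|\beta_u|$ add up to $p-1$. Substituting $w_e=r_e+\sum_{\pi\ni e}f_\pi$, we get
\begin{equation}\label{eq:slack}
L(\beta)-X(p-1)
=\sum_{\pi}f_\pi\sum_{(u\to v)\in\pi}\bigl(\ell_{uv}-|\beta_v|+|\beta_u|\bigr)+\sum_e r_e\ell_e .
\end{equation}
All terms on the right are non-negative, which proves the inequality. If $\beta$ is admissible, its entries are geodesic, so $\ell_{uv}=|\beta_u^{-1}\beta_v|$ on every edge. The first sum then vanishes exactly when (a) holds, and the second exactly when (b) holds.

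To find an element of $B_\F$, take a cut $Z$ of capacity $X$. Moving a vertex $i$ of type T into $Z$ removes the capacity $w_{0i}=|C_i|$ from the cut and adds at most $\sum_{j\neq i}|E_{ij}|\leq|C_i|$. The cut therefore stays minimal. The same holds for moving a vertex of type S out of $Z$. After all these moves, put $\beta_i=\id$ on $Z$ and $\beta_i=\gamma$ off $Z$. This tuple is admissible, and $L(\beta)=X(p-1)$.
\end{proof}

We can now prove the theorem of Collins, Nechita and \.Zyczkowski.

\begin{theorem}\label{thm:main}
Fix a graph $\Gamma$, parameters $d_a$ and a partition $\{S,T\}$ as in Section \ref{sec:model}, and an integer $p\geq1$. As $N\to\infty$,
\begin{equation}\label{eq:main}
\E\Tr\rho_S^p=\frac{1+O(1/N)}{N^{X(p-1)}}\sum_{\beta\in B}\
\prod_{i=1}^k d_{S_i}^{\#(\gamma^{-1}\beta_i)}\,d_{T_i}^{\#\beta_i}\,d_{C_i}^{-p}
\prod_{i<j}d_{E_{ij}}^{\#(\beta_i^{-1}\beta_j)-p}.
\end{equation}
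In particular, if all $d_a=1$, then $\E\Tr\rho_S^p=N^{-X(p-1)}\bigl(\#B+O(1/N)\bigr)$.
\end{theorem}

\begin{proof}
By \eqref{eq:indicator} and \eqref{eq:exact},
\[
N^{X(p-1)}\,\E\Tr\rho_S^p
=\sum_{\beta\in\Sp^k}N^{X(p-1)-L(\beta)}\,c(\beta)\bigl(\one_{\{\beta\text{ admissible}\}}+O(1/N)\bigr).
\]
Neither the number of terms nor $c(\beta)$ depends on $N$. By Lemma \ref{lem:flow}, every exponent of $N$ is a non-positive integer, and the admissible tuples with exponent zero form the set $B$. So the right side equals $\sum_{\beta\in B}c(\beta)+O(1/N)$, and this main term is positive because $B\neq\emptyset$. For $\beta\in B$ we have $p-1-|\beta_i|=|\gamma^{-1}\beta_i|$. Since $|\sigma|=p-\#\sigma$ and $d_{C_i}=d_{S_i}d_{T_i}$, the weight $c(\beta)$ is the summand in \eqref{eq:main}.
\end{proof}

\begin{remark}
The display in the arXiv version of \cite[Theorem 5.4]{CNZ10} omits the error term and the factors $d_{E_{ij}}^{-p}$. The case $p=1$ shows that these factors are needed. Formula \eqref{eq:main} is the theorem as its authors restate it in \cite[Theorem 8.1]{CNZ13}, with $O(1/N)$ in place of $o(1)$.
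\end{remark}

\begin{remark}
The error in \eqref{eq:main} is in fact $O(N^{-2})$, because $|\sigma^{-1}\tau|\equiv|\sigma|+|\tau|\pmod2$. First, the exponent of $s$ in $y(\sigma)$ is even, so the error in \eqref{eq:indicator} is $O(N^{-2})$. Second,
\[
L(\beta)\equiv|S|(p-1)+\sum_i\Bigl(|C_i|+\sum_{j\neq i}|E_{ij}|\Bigr)|\beta_i|\equiv|S|(p-1)\pmod 2,
\]
since $|C_i|-\sum_{j\neq i}|E_{ij}|$ is twice the number of loops at $i$. Thus every non-minimal value of $L$ exceeds the minimum by at least $2$.
\end{remark}

\begin{remark}
The exact formula of \cite[Theorem 5.1]{CNZ10} was not needed, but it follows at once. For $D\geq p$, the Weingarten matrix $[\Wg(D,\alpha^{-1}\beta)]$ is by definition the inverse of the symmetric matrix $[D^{\#(\alpha^{-1}\beta)}]$. Multiplying \eqref{eq:gram} by $(st)^p$ therefore gives
\[
a(\beta)=\sum_{\alpha\in\Sp}s^{\#(\gamma^{-1}\alpha)}\,t^{\#\alpha}\,\Wg(st,\alpha^{-1}\beta).
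\]
Whenever all $s_it_i\geq p$, equation \eqref{eq:exact-a} becomes
\[
\E\Tr\rho_S^p=\sum_{\alpha,\beta\in\Sp^k}\ \prod_i s_i^{\#(\gamma^{-1}\alpha_i)}\,t_i^{\#\alpha_i}\,\Wg(s_it_i,\alpha_i^{-1}\beta_i)\prod_{i<j}q_{ij}^{\#(\beta_i^{-1}\beta_j)-p}.
\]
This is the formula in question, with its normalizing prefactor distributed over the bonds.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Fuss--Catalan moments}

We illustrate the theorem on an example from \cite{CNZ10}. Take a path with vertices $1,\dots,k$, where $k\geq2$, attach a loop to each of its two endpoints, and let all $d_a=1$. Trace out two subsystems at the vertex $1$ and one subsystem at every other vertex. All vertices are then mixed.

Send one unit along each path $0\to i\to\infty$ and one unit along $0\to1\to\dots\to k\to\infty$. This saturates every edge, so the flow is maximal and $X=k+1$. By Lemma \ref{lem:flow}, no other flow has to be examined, and $B$ consists of the chains $\beta_1\leq\dots\leq\beta_k$ in $\SNC$. Such chains are counted by the Fuss--Catalan numbers \cite{Armstrong}, whence
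\[
\lim_{N\to\infty}N^{(k+1)(p-1)}\,\E\Tr\rho_S^p=\frac1{kp+1}\binom{kp+p}{p}.
\]

\subsection{Comparison with Gaussian matrices}\label{sec:gauss}

Replace each $U_i$ by a matrix with independent centered complex Gaussian entries of variance $1/(s_it_i)$, without renormalizing the state. For such a matrix $G$, Wick's formula reads
\[
\E\bigl[(G^*)^{\otimes p}M\,G^{\otimes p}\bigr]=\sum_{\beta\in\Sp}\tr(P_\beta^*M)\,P_\beta.
\]
Taking $M=P_\gamma\otimes\I$, we see that the only change in \eqref{eq:exact} is that each $x_i$ is replaced by the corresponding function $y_i$ of \eqref{eq:Ky}. At a mixed vertex, both functions equal $\one_{\SNC}+O(1/N)$. Hence \emph{if all vertices are mixed, Theorem \ref{thm:main} also holds for the Gaussian model}.

Without this hypothesis the two models can differ. Take one bond of dimension $N$ between two vertices, and trace out one end. In the Haar model $\rho_S=\I/N$, so $\Tr\rho_S^2=N^{-1}$. In the Gaussian model the four terms of the expansion add up to $3N^{-1}+N^{-3}$. The equivalence of the two models stated in the last remark of \cite[Section 5]{CNZ10} therefore needs a restriction. The theorems of that section are not affected.

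\section{Concluding remarks}

The proof of Theorem \ref{thm:main} uses one inequality twice: the length of a permutation changes by at most the distance travelled. At a vertex, this makes the rescaled Gram matrix close to the identity. Along a flow, it bounds the exponent of $N$ and identifies the leading terms. The conditions $\beta_i=\id$ and $\beta_i=\gamma$ at vertices of type T and S, which \cite{CNZ10} obtains by M\"obius inversion, hold here from the start, because the unitary matrices at those vertices cancel.

Throughout, the graph and the order $p$ are fixed, and the error constants depend on them. Estimates for $p$ growing with $N$, which would give information on the largest eigenvalue of $\rho_S$, require in addition a count of the tuples with a given value of $L$. We have not attempted this.

\end{document}
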